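\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\e}{\varepsilon}

\title{Nonparametric estimation for the telegraph process in a periodic medium observed at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on the line with speed $v$ and reverses its direction at rate $\lambda f(x)$, where $f$ is an unknown periodic function with H\"older smoothness $s>0$ and $0<a\le f\le 1$. Only its positions at the times $0,1,\ldots,n$ are observed, in the stationary regime. The period is fixed, $v^2=\lambda$, and the known constant $\lambda\ge1$ may depend on $n$ in any way, so that the model ranges from a motion with finite velocity to its diffusion limit. We prove that the minimax risk for $f$ in the uniform norm is
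$$\min\left\{\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+3}},\ \Big(\frac{e^\lambda\log n}{n}\Big)^{\frac{s}{2s+1}}\right\},$$
up to constant factors and, in the second term, a power of $\lambda$. For fixed $\lambda$ the problem thus has the rate of ordinary regression. The slower exponent known for diffusions takes over at $\lambda\sim\frac{2}{2s+3}\log n$. We also show that, if $s\ge1$, $\lambda$ is fixed and $v$ is an odd multiple of half the period, then $n$ independent pairs of consecutive positions cannot beat the slower rate. In that case the dependence between increments is essential.
\\\\
\noindent {\bf key words:} telegraph process, discretely observed process, minimax rates, diffusion limit.
\end{abstract}

\section{Introduction}
Random motions with finite velocity are used in place of diffusions when the speed of the moving object matters, as it does for cells and animals (Othmer {\it et al}, 1988). The simplest is the telegraph process of Goldstein (1951) and Kac (1974). In an inhomogeneous medium it is defined by
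\begin{equation}\label{model}
X(t)=X(0)+v\int_0^t\sigma(t')\,dt',
\end{equation}
where $\sigma(t)\in\{-1,1\}$ changes sign at rate $\lambda f(X(t))$. The displacement over one unit of time has a singular component, carried by $\pm v$, and an absolutely continuous one. For constant $f$ the latter is given by Bessel functions (Orsingher, 1990). When $v^2=\lambda\to\infty$ the singular component disappears and the process approaches the diffusion with generator $\phi\mapsto(\phi'/2f)'$.

Inference from discrete observations was started, for a constant rate, by De Gregorio and Iacus (2006). They multiply the one-step laws as if the increments were independent, and they observe that the balance between the two components affects their estimators. Iacus and Yoshida (2006) obtain an efficient estimator from the singular component when the step tends to zero. Recent work treats parametric models with several states (Ceccarelli {\it et al}, 2024) and hidden switching diffusions at high frequency (Cheng, 2026). State-dependent jump rates have been estimated nonparametrically when the jumps themselves are seen (Aza\"is and Muller-Gueudin, 2016; Krell and Schmisser, 2019). We know of no published minimax result for $f$ in \eqref{model} when only sampled positions are available.

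For diffusions the corresponding question has a classical answer. Gobet, Hoffmann and Rei\ss\ (2004) proved that, at a fixed step, the coefficient of a reflected scalar diffusion is estimated in $L^2$ at the rate $n^{-s/(2s+3)}$, slower than the regression rate $n^{-s/(2s+1)}$. See Nickl (2024) for higher dimensions. It is natural to ask whether finite velocity removes this ill-posedness and, if so, how many switches per step are needed to bring it back.

The aim of this paper is to answer both questions for a periodic medium. Under the assumptions of Section \ref{sec2}, the exponent of the minimax rate is $s/(2s+1)$ for fixed $\lambda$. If $\lambda\sim\kappa\log n$, it is
\begin{equation}\label{exponent}
\max\left\{\frac{(1-\kappa)s}{2s+1},\ \frac{s}{2s+3}\right\},
\end{equation}
and it remains $s/(2s+3)$ for all larger $\lambda$. Our bounds match up to constants for bounded $\lambda$ and beyond the transition. In between they differ by a power of $\lambda$, hence by at most a power of $\log n$.

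Two estimators are involved. The first differentiates the mean displacement, which is close to the corrector of periodic homogenization (Bensoussan {\it et al}, 1978). The second uses only the steps whose length is almost $v$. Some of these contain a single switch, whose location can be read from the data, and an earlier displacement of the particle serves as an instrument to isolate their contribution. Such an instrument cannot always be dispensed with, as Section \ref{sec5} shows. The lower bound rests on an explicit expansion of the transition law, which we control to all orders, uniformly in $\lambda$.

The use of unscattered and once scattered particles is standard in inverse transport theory (Choulli and Stefanov, 1996). The loss of stability near the diffusion limit has been studied there for deterministic boundary data (Lai {\it et al}, 2019; Zhao and Zhong, 2019). The programme of following one statistical problem across scales is that of Duval and Hoffmann (2011), who treat a parametric compound Poisson model.

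Section \ref{sec2} states the main theorem and collects properties of the process. Section \ref{sec3} constructs the estimators and Section \ref{sec4} proves the lower bound. Section \ref{sec5} deals with independent pairs.

\section{The scheme of observation and the minimax rates}\label{sec2}
We choose the unit of time so that the sampling step is one, and the unit of length so that
$$v^2=\lambda,\qquad \e:=1/v .$$
In these units the period $L$ of $f$ is fixed, while $\lambda\ge1$ may vary with $n$. Both are known. Given $s,B>0$ and $0<a<1$, let $\F$ be the class of $L$-periodic functions such that
$$a\le f\le1,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le B|x-y|^{s-k},\quad k=\lceil s\rceil-1 .$$
Write $X_k=X(k)$ and $\sigma_k=\sigma(k)$. The pair $(X_0,\sigma_0)$ is uniform on $[0,L)\times\{-1,1\}$. We observe the real numbers $X_0,\ldots,X_n$, and we study
$$R_n(\lambda)=\inf_{\hat f}\sup_{f\in\F}\E_f\|\hat f-f\|_\infty .$$

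\begin{theorem}\label{main}
Let $d_n=(\log n/n)^{s/(2s+3)}$. There are positive constants $c,C,n_0$, depending only on $s,B,a,L$, such that for all $n\ge n_0$ and all $\lambda\ge1$
$$
c\min\left\{d_n,\Big(\frac{e^\lambda\log n}{\lambda^2 n}\Big)^{\frac s{2s+1}}\right\}\le R_n(\lambda)\le
C\min\left\{d_n,\lambda^{s+5}\Big(\frac{e^\lambda\log n}{n}\Big)^{\frac s{2s+1}}\right\}.
$$
The lower bound remains true if $\sigma_0,\ldots,\sigma_n$ are also observed.
\end{theorem}

In particular $R_n\asymp(\log n/n)^{s/(2s+1)}$ for bounded $\lambda$, and $R_n\asymp d_n$ whenever $\lambda\ge\frac2{2s+3}\log n+2\log\log n$. Formula \eqref{exponent} also follows. Note that for $\frac2{2s+3}<\kappa<1$ polynomially many steps are still expected to contain no switch, but they no longer improve the rate.

We denote by $\bar g$ the average of $g$ over $\mathbb T=\mathbb R/L\mathbb Z$. Norms $\|\cdot\|_p$, scalar products and convolutions on $\mathbb T$ refer to the uniform probability. Constants never depend on $n$, $\lambda$ or $f$, except where stated. For a quantity $F_f$ depending on $f\in\F$ we write $F_f=\OO(\kappa)$ if
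$$|F_f|\le C\kappa\quad\text{and}\quad |F_f-F_g|\le C\kappa\|f-g\|_\infty\qquad(f,g\in\F),$$
with $C$ depending only on $a$ and $L$. Clearly $\OO(\kappa)\OO(\kappa')=\OO(\kappa\kappa')$.

\subsection{The law of a trajectory}
Given the initial state, the probability that the switches in $[0,T]$ occur exactly at $t_1<\cdots<t_N$ is
\begin{equation}\label{path}
\lambda^N\prod_{i=1}^Nf(X(t_i))\,\exp\Big\{-\lambda\int_0^Tf(X(t))\,dt\Big\}\,dt_1\cdots dt_N .
\end{equation}
This expression is unchanged when the path is run backwards. Hence the uniform law on $\mathbb T\times\{-1,1\}$ is invariant, and we may extend the process to negative times. Given $(X_0,\sigma_0)=(x,\sigma)$, the past $X(-t)$ is independent of the future and is distributed as the motion started from $(x,-\sigma)$.

The time spent moving to the left during $[k,k+1]$ is observable:
$$U_k=\tfrac12\big(1-(X_{k+1}-X_k)/v\big).$$
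Starting from $(x,+)$, the event $U_0=0$ has probability $e^{-\tau(x)}$, where
$$\tau(x)=\lambda\int_0^1f(x+vt)\,dt,\qquad \tau\le\lambda,\quad|\tau'|\le v .$$
Let $p_\sigma(x,u)$ be the density of $U_0$ on $(0,1)$, starting from $(x,\sigma)$. If a path consists of $i\ge1$ runs to the right and $j\ge1$ runs to the left, in a given order, then the run lengths compatible with $U_0=u$ have volume
\begin{equation}\label{vol}
\frac{(1-u)^{i-1}\,u^{j-1}}{(i-1)!\,(j-1)!}.
\end{equation}

\begin{lemma}\label{edge}
For $0<u<\lambda^{-2}$ and all $z$,
$$e^{\tau(z)}p_-(z+vu,u)=\lambda f(z)+\OO(\lambda^3u),\qquad e^{\tau(z)}p_+(z+vu,u)=\OO(\lambda^2).$$
If each path with $N$ switches is given the weight $\theta^N$, with $\theta\ge1$ fixed, both left-hand sides remain at most $C_\theta\lambda^2$.
\end{lemma}
\textbf{Proof.} If $u\le1/2$, both the path and the straight line $z+vt$, $0\le t\le1$, cover the interval $[z+vu,z+v-vu]$, which takes time $1-2u$. So the integrals of a function $g$ along the two differ by at most $4u\|g\|_\infty$. For $u>1/2$ this bound is trivial. The exponential in \eqref{path} is therefore $e^{-\tau(z)}(1+\OO(\lambda u))$.

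The product in \eqref{path} is $\OO(N)$. A path with $j$ runs to the left has $N\le2j$, and $N\le2j-1$ if $\sigma=-1$. For $\sigma=-1$ and $j=1$ there is a single switch, located at $z$. It remains to sum over $j$ using \eqref{vol} and $\lambda^2u\le1$.
\hfill$\square$

\subsection{The mean displacement}
The generator of $(X,\sigma)$ is $\mathcal L\phi=v\sigma\,\partial_x\phi+\lambda f\,\{\phi(x,-\sigma)-\phi(x,\sigma)\}$. Let $P_t$ be its semigroup. Writing $P_t\phi=\rho(t,x)+\e\sigma q(t,x)$, we get
\begin{equation}\label{sys}
\rho_t=q_x,\qquad \e^2q_t+2fq=\rho_x+F,
\end{equation}
with $F=0$. Subscripts $t$ and $x$ on $\rho$, $q$, $F$ denote derivatives. For $\alpha>0$ put
$$|F|^2=\int_0^\infty e^{2\alpha t}\|F(t)\|_2^2\,dt,\qquad
\mathcal N(\rho,q)=\sup_{t\ge0}e^{\alpha t}\big(\|\rho(t)\|_2+\e\|q(t)\|_2\big)+|q| .$$
The next estimate uses a modified energy of the kind familiar in hypocoercivity (Dolbeault {\it et al}, 2015).

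\begin{lemma}\label{energy}
There are $\alpha,C>0$, depending only on $a$ and $L$, such that every solution of \eqref{sys} which is continuous in $L^2(\mathbb T)$ and has $\bar\rho=0$ satisfies
$$\mathcal N(\rho,q)\le C\big(\|\rho(0)\|_2+\e\|q(0)\|_2+|F|\big).$$
\end{lemma}
\textbf{Proof.} By approximation it suffices to treat strong solutions. Let $Q$ be the primitive of $\rho$ with mean zero, so that $\|Q\|_2\le L\|\rho\|_2$ and $\partial_tQ=q-\bar q$. Put
$$\mathcal E=\tfrac12\big(\|\rho\|_2^2+\e^2\|q\|_2^2\big)+\kappa\e^2\langle q,Q\rangle .$$
Then
$$\mathcal E'=\langle F-2fq,q\rangle+\kappa\big\{-\|\rho\|_2^2+\langle F-2fq,Q\rangle+\e^2\|q-\bar q\|_2^2\big\}.$$
Since $\e\le1$, a small $\kappa=\kappa(a,L)$ gives $\mathcal E\asymp\|\rho\|_2^2+\e^2\|q\|_2^2$ and
$\mathcal E'\le-c(\|\rho\|_2^2+\|q\|_2^2)+C\|F\|_2^2$. Multiply by $e^{2\alpha t}$, with $\alpha$ small, and integrate.
\hfill$\square$\\

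Let $\Gamma^f$ be the periodic function with mean zero and derivative $f/\bar f-1$, and let $\phi^f=\Gamma^f+\e\sigma/(2\bar f)$. One checks that $\mathcal L(x+\phi^f)=0$. Therefore, writing $P_t\phi^f=\rho^f+\e\sigma q^f$,
\begin{equation}\label{mean}
\E_{x,\sigma}\{X(t)-x\}=\Gamma^f(x)-\rho^f(t,x)+\e\sigma\Big(\frac1{2\bar f}-q^f(t,x)\Big).
\end{equation}

\begin{lemma}\label{lip}
Uniformly in $t\ge1$ and in $x$, and for $|y|\le1$,
\begin{gather*}
q^f(t,x)=\OO(e^{-\alpha t}),\qquad \rho^f_x(t,x)=\OO(e^{-\alpha t}),\\
q^f(t,x+y)-q^f(t,x)=\OO(|y|^{1/2}),\qquad \int_0^t\overline{q^f(t')}\,dt'=\OO(1).
\end{gather*}
\end{lemma}
\textbf{Proof.} Let $Y=(\rho,q)$, with $\bar\rho=0$, solve \eqref{sys} with source $F$, and suppose that $Y$ and $F$ are twice continuously differentiable in $L^2$. Then $\mathsf DY=\e^2(\rho_t,q_t)$ solves \eqref{sys} with source $\e^2F_t$. Moreover $\mathsf SY=(t\rho_t,\,tq_t+q)$ solves it with source $tF_t+2\e^2q_t+2fq$ and initial value $(0,q(0))$.

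Suppose that the initial values of $Y,\mathsf DY,\mathsf D^2Y$ have $L^2$ norm at most $\kappa$, and that
$$[F]:=|F|+|\e^2F_t|+|\e^4F_{tt}|+|tF_t|+|t\e^2F_{tt}|\le\kappa .$$
Apply Lemma \ref{energy} to $Y,\mathsf DY,\mathsf D^2Y,\mathsf SY,\mathsf{SD}Y$, in this order. For each of them we get $\mathcal N\le C\kappa$. In particular $[q]\le C\kappa$ and, for $t\ge1$,
$$\|q_x(t)\|_2+\|\e^2q_{xt}(t)\|_2=\|\rho_t(t)\|_2+\|\e^2\rho_{tt}(t)\|_2\le C\kappa e^{-\alpha t}.$$
The inequality $\|q(t)\|_2\le\int_t^{t+1}(\|q\|_2+\|q_t\|_2)$, and the same one for $\e^2q_t$, give this bound also for $\|q(t)\|_2+\|\e^2q_t(t)\|_2$. By the Sobolev inequality,
\begin{equation}\label{sup}
\|q(t)\|_\infty+\|\e^2q_t(t)\|_\infty+\|q_x(t)\|_2\le C\kappa e^{-\alpha t},\qquad t\ge1 .
\end{equation}

We use this twice. First take $Y=(\rho^f,q^f)$ and $F=0$. Since $\mathcal L\phi^f=-v\sigma$, the function $\phi^f$ is in the domain of $\mathcal L^2$. The three initial values are $(\Gamma^f,1/(2\bar f))$, $(0,-1)$ and $(0,2f)$, so $\kappa=C$ is admissible.

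Next take $Y=(\rho^f-\rho^g,q^f-q^g)$. Its source is $F=-2(f-g)q^g$, and $[q^g]\le C$ by the first case. So $\kappa=C\|f-g\|_\infty$ is admissible. The four claims follow from \eqref{sup}, from $\rho_x=\e^2q_t+2fq-F$ and from $|q|\le C\kappa$.
\hfill$\square$

\subsection{A deviation inequality}
Fix an integer $m\ge1$, and let $\mathbb E_n$ denote the average over $k=m,\ldots,n-1$. The following Bernstein inequality is obtained by the operator method of Lezaud (1998).

\begin{lemma}\label{bern}
Let $Y_k$ be a fixed functional of the path on $[k-m,k+1]$, invariant under translation of the path by $L$, with $|Y_k|\le M$ and $\E Y_k^2\le V$. For $n\ge2m$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
$$|\mathbb E_nY_k-\E Y_0|\le C\big(\sqrt{Vx/n}+Mx/n\big),\qquad C=C(a,L,m).$$
\end{lemma}
\textbf{Proof.} We may assume $\E Y_k=0$. By Lemma \ref{energy} there is an integer $l>m$ such that $P_l$ has norm at most $1/2$ on the centred functions of $L^2(\mathbb T\times\{-1,1\})$. Let $T\phi=\E_{\,\cdot}\{e^{\theta Y_m}\phi(X_l,\sigma_l)\}$ with $|\theta|M\le1/8$, and put $T_1=T-P_l$. Then
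$$\|T_1\|\le\tfrac14,\qquad \|T_11\|_2,\ \|T_1^*1\|_2\le2|\theta|\sqrt V,\qquad 0\le\langle1,T_11\rangle\le\theta^2V .$$
Splitting functions into their constant and centred parts, we find
$$\|T\|\le\left\|\begin{pmatrix}1+\theta^2V&2|\theta|\sqrt V\\2|\theta|\sqrt V&3/4\end{pmatrix}\right\|\le1+17\theta^2V .$$
The sum of $j\le n$ consecutive $Y_k$ in one residue class modulo $l$ has moment generating function $\langle1,T^j1\rangle\le\exp(17n\theta^2V)$. Apply Chernoff's bound to each of the $l$ classes.
\hfill$\square$

\section{Two estimators of the switching rate}\label{sec3}
\subsection{Observable functionals}
Put $W_k=X_k-X_{k-m}$. By time reversal and \eqref{mean},
\begin{equation}\label{w}
w_\sigma(x):=\E(W_0\mid X_0=x,\sigma_0=\sigma)=\rho^f(m,x)-\Gamma^f(x)+\e\sigma\Big(\frac1{2\bar f}-q^f(m,x)\Big).
\end{equation}
Our first two functionals are
$$\Theta_f=\frac1m\E W_0^2,\qquad \Psi^{\rm D}_f(x)=1-\frac d{dx}\E(W_0\mid X_0=x).$$

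For the third, let $Z_k=X_k-vU_k$. This is the location of the switch if the step starts to the left and contains one switch only. Let $\delta=\eta\lambda^{-4}$ with $0<\eta<1$. For $i=0,1$ put
\begin{align*}
A_i(z)&=\tfrac12\,w_+(z)^i\,e^{-\tau(z)},\\
B_i(z)&=\tfrac12\sum_\sigma\int_0^\delta w_\sigma(z+vu)^i\,p_\sigma(z+vu,u)\,du .
\end{align*}
By the Markov property these are the densities on $\mathbb T$ of the signed measures $\E(W_0^i;\,U_0=0,\,Z_0\in dz)$ and $\E(W_0^i;\,0<U_0\le\delta,\,Z_0\in dz)$. Define
\begin{equation}\label{psiE}
\Psi^{\rm E}_f=\frac{A_1B_0-A_0B_1}{v\delta A_0^2}.
\end{equation}
The numerator is designed to cancel the steps that start to the right, which form most of $B_0$ when $\lambda$ is large.

\begin{theorem}\label{ident}
Uniformly in $\lambda\ge1$ and on $\mathbb T$,
$$\Theta_f=\frac1{\bar f}+\OO\Big(\frac1m\Big),\qquad
\Psi^{\rm D}_f=\frac f{\bar f}+\OO(e^{-\alpha m}),\qquad
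\Psi^{\rm E}_f=\frac f{\bar f}+\OO(e^{-\alpha m}+\sqrt\eta\,).$$
\end{theorem}
\textbf{Proof.} By time reversal and \eqref{mean},
$$\frac d{dt}\E(X(t)-X_0)^2=2v\,\E\{\sigma_0(X(t)-X_0)\}=1/\bar f-2\,\overline{q^f(t)} .$$
Also $\Psi^{\rm D}_f=f/\bar f-\rho_x^f(m,\cdot)$ by \eqref{w}. So the first two claims follow from Lemma \ref{lip}. For the third, write
$$\Psi^{\rm E}_f(z)=\frac1{v\delta}\int_0^\delta\sum_\sigma\{w_+(z)-w_\sigma(z+vu)\}\,e^{\tau(z)}p_\sigma(z+vu,u)\,du .$$
Lemma \ref{lip} gives $w_\sigma(z+vu)-w_\sigma(z)=\OO(\sqrt{v\delta})$. By Lemma \ref{edge}, replacing $w_\sigma(z+vu)$ with $w_\sigma(z)$ costs $\OO(\lambda^2\sqrt{\delta})=\OO(\sqrt\eta)$. Only the term $\sigma=-1$ then remains, and it equals
$$\frac1\lambda\Big(\frac1{\bar f}-2q^f(m,z)\Big)\big(\lambda f(z)+\OO(\lambda^3\delta)\big)=\frac{f(z)}{\bar f}+\OO(e^{-\alpha m}+\eta).$$
\hfill$\square$\\

Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and $\int x^iK(x)dx=0$ for $1\le i<s$. Let $K_b$ be the periodic extension of $(L/b)K(\cdot/b)$. We now fix $m$ and $\eta$ so that the three remainders in Theorem \ref{ident} have Lipschitz constants, as functions of $f$, at most $1/(4\int|K|)$. This choice does not depend on $\lambda$.

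For $f,g\in\F$ we have $f-g=\bar f(f/\bar f-g/\bar g)+g\bar f(1/\bar g-1/\bar f)$, and $\|K_b*f-f\|_\infty\le Cb^s$. If $\Psi_f$ stands for either $K_b*\Psi^{\rm D}_f$ or $\Psi^{\rm E}_f$, it follows that
$$\tfrac12\|f-g\|_\infty-Cb^s\le\|\Psi_f-\Psi_g\|_\infty+|\Theta_f-\Theta_g|\le C\|f-g\|_\infty .$$
Put $\hat\Theta=m^{-1}\mathbb E_nW_k^2$. Given an estimator $\hat\Psi$ of $\Psi_f$, let $\hat f$ minimize $\|\hat\Psi-\Psi_g\|_\infty+|\hat\Theta-\Theta_g|$ over $g$ in a finite $1/n$-net of the compact set $\F$. Then
\begin{equation}\label{mindist}
\|\hat f-f\|_\infty\le C\big(\|\hat\Psi-\Psi_f\|_\infty+|\hat\Theta-\Theta_f|+b^s+1/n\big).
\end{equation}
Since the loss is at most one, it suffices to bound the right-hand side outside an event of probability $C/n$.

\subsection{An estimator based on the mean displacement}
Let $\hat f^{\rm D}$ be the estimator obtained from $\Psi_f=K_b*\Psi_f^{\rm D}$ and
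$$\hat\Psi(x)=1-\mathbb E_n\{K_b'(x-X_k)W_k\},\qquad b=(\log n/n)^{1/(2s+3)} .$$

\begin{theorem}\label{upD}
For $n\ge n_0$ and all $\lambda\ge1$, $\ \sup_{f\in\F}\E_f\|\hat f^{\rm D}-f\|_\infty\le Cd_n$.
\end{theorem}
\textbf{Proof.} We have $\E\hat\Psi=\Psi_f$. The process $X(t)+\phi^f(X(t),\sigma(t))$ is a compensated sum of jumps of size at most $\e/a$, occurring at rate at most $\e^{-2}$. As $\phi^f$ is bounded, the exponential supermartingale and time reversal give
$$\E\big(e^{|W_0|}\mid X_0,\sigma_0\big)\le C\exp\big\{m\e^{-2}(e^{\e/a}-1-\e/a)\big\}\le C .$$
We may therefore truncate $W_k$ at $\log^2n$. This changes the means by $o(1/n)$, and it changes the statistics only on an event of probability $o(1/n)$.

For fixed $x$, Lemma \ref{bern} applies with $V=Cb^{-3}$ and $M=Cb^{-2}\log^2n$. The truncated statistic is Lipschitz in $x$, with a constant polynomial in $n$. A union bound over a grid of polynomial size gives
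$$\|\hat\Psi-\Psi_f\|_\infty\le C\sqrt{\log n/(nb^3)}=Cb^s$$
with probability at least $1-C/n$. In the same way
\begin{equation}\label{theta}
|\hat\Theta-\Theta_f|\le C\sqrt{\log n/n}.
\end{equation}
We conclude by \eqref{mindist}.
\hfill$\square$

\subsection{An estimator based on the longest steps}
Now let $b=(e^\lambda\log n/n)^{1/(2s+1)}$ and, for $i=0,1$,
$$\hat A_i(z)=\mathbb E_n\{K_b(z-Z_k)W_k^i\,1_{\{U_k=0\}}\},\qquad
\hat B_i(z)=\mathbb E_n\{K_b(z-Z_k)W_k^i\,1_{\{0<U_k\le\delta\}}\}.$$
Define $\hat\Psi$ by substituting these in \eqref{psiE}, with $\hat\Psi=0$ if $\hat A_0$ is not everywhere positive. Let $\hat f^{\rm E}$ be the estimator obtained from $\hat\Psi$ and $\Psi_f=\Psi_f^{\rm E}$.

\begin{theorem}\label{upE}
For $n\ge n_0$ and $1\le\lambda\le\frac2{2s+3}\log n$,
$$\sup_{f\in\F}\E_f\|\hat f^{\rm E}-f\|_\infty\le C\lambda^{s+5}\big(e^\lambda\log n/n\big)^{s/(2s+1)} .$$
\end{theorem}
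\textbf{Proof.} In this range $b$ is polynomially small in $n$ and $\lambda\le\log n$. Let $G$ be one of $A_0,A_1,B_0,B_1$. We claim that, with probability at least $1-C/n$,
\begin{equation}\label{rel}
\sup_z\,e^{\tau(z)}|\hat G(z)-G(z)|\le Cv\lambda^{\lceil s\rceil}b^s .
\end{equation}

Consider first the random error. We have $|W_k|\le mv$, and $A_0+B_0\le Ce^{-\tau}$ by Lemma \ref{edge}. Moreover $\tau$ varies by at most $2vb\le1$ on $[z-b,z+b]$. So Lemma \ref{bern} applies with $V=Cv^2e^{-\tau(z)}/b$ and $M=Cv/b$. Since $\tau\le\lambda$, a union bound as before gives
$$e^{\tau(z)}|\hat G(z)-K_b*G(z)|\le Cv(b^s+b^{2s})\quad\text{for all }z.$$

We turn to the bias. Let $\omega=X(\cdot)-Z_0$ be the shape of the path on $[-m,1]$, and let $t_1,\ldots,t_N$ be its switching times. For a fixed shape, $Z_0$ is a translate of the starting point. Hence \eqref{path} yields
\begin{gather*}
G(z)=\int\Phi(\omega)\,e^{\Xi(z,\omega)}\,\mathsf m(d\omega),\\
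\Xi(z,\omega)=\sum_{i=1}^N\log f(z+\omega(t_i))-\lambda\int_{-m}^1f(z+\omega(t))\,dt .
\end{gather*}
Here $\mathsf m$ is a positive measure which does not depend on $z$, and $|\Phi|\le mv\,1_{\{U_0\le\delta\}}$. The $s$-H\"older norm of $\Xi(\cdot,\omega)$ is at most $C(N+\lambda)$. By the chain rule and Taylor's formula,
$$|K_b*e^\Xi-e^\Xi|\le Cb^s(N+\lambda)^{\lceil s\rceil}\,e^{C(N+\lambda)b^{\min(s,1)}}e^\Xi\le Cb^s\lambda^{\lceil s\rceil}e^{2N/\lambda}e^\Xi .$$
Given $(X_0,\sigma_0)$, the number of switches in $[-m,0]$ is independent of the future and is dominated by a Poisson variable with mean $m\lambda$. Its share of $e^{2N/\lambda}$ thus has bounded expectation. The switches in $[0,1]$ are covered by the last statement of Lemma \ref{edge}, with $\theta=e^2$. As $\delta\lambda^2\le1$, we obtain $|K_b*G-G|\le Cv\lambda^{\lceil s\rceil}b^se^{-\tau}$. This proves \eqref{rel}.

The ratio \eqref{psiE} is unchanged when the four functions are multiplied by $e^\tau$. After this multiplication they are bounded, and $A_0$ becomes $1/2$. The right-hand side of \eqref{rel} tends to zero uniformly in $\lambda$, so
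$$\|\hat\Psi-\Psi_f^{\rm E}\|_\infty\le C\lambda^{\lceil s\rceil}b^s/\delta\le C\lambda^{s+5}b^s .$$
We conclude by \eqref{mindist} and \eqref{theta}.
\hfill$\square$\\

When $\lambda>\frac2{2s+3}\log n$, the minimum in the upper bound of Theorem \ref{main} is $d_n$. Theorems \ref{upD} and \ref{upE} therefore prove that bound.

\section{The information contained in one step}\label{sec4}
Let $\nu_h$ be the law of $(X_0,\sigma_0,X_1,\sigma_1)$ when $f=1+h$. The next theorem says that, to first order, a step sees only the primitive of $h$, apart from a term of size about $e^{-\lambda}$.

\begin{theorem}\label{chi}
There are $h_0,C>0$, depending only on $L$, with the following property. Let $v^2=\lambda\ge1/2$, and let the period belong to $[L/2,L]$. If $H$ is periodic and continuously differentiable, $h=H'$ and $\|h\|_\infty\le h_0$, then
$$\chi^2(\nu_h,\nu_0)\le C\Big(\|H\|_2^2+\|h\|_1^4+\lambda^2e^{-\lambda(1-4\|h\|_\infty)}\|h\|_2^2\Big).$$
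\end{theorem}
\textbf{Proof.} We split the integral defining $\chi^2$ into the edge, where $\min(U_0,1-U_0)<\lambda^{-2}$, and its complement, the bulk.

\emph{Step 1: the edge.} Let $D$ be the likelihood ratio of the path on $[0,1]$. By \eqref{path},
$$|D-1|\le\Big(\sum_{i=1}^N|h(X(t_i))|+\lambda\int_0^1|h(X(t))|\,dt\Big)e^{(N+\lambda)\|h\|_\infty}.$$
Under $h=0$ the shape of the path is independent of $X_0$. Averaging $(D-1)^2$ over $X_0$ gives at most $(N+\lambda)^2e^{2(N+\lambda)\|h\|_\infty}\|h\|_2^2$. The counting in Lemma \ref{edge}, which works equally for $\lambda\ge1/2$, gives $\E(\theta^N;\text{edge})\le C_\theta e^{-\lambda}$. By Jensen's inequality the edge contributes at most $C\lambda^2e^{-\lambda(1-2\|h\|_\infty)}\|h\|_2^2$.

\emph{Step 2: the unperturbed density.} The bulk is empty unless $\lambda\ge\sqrt2$, which we now assume. Fix the initial state $(x,\sigma)$ and the final state $(y,\sigma')$, where $y=x+v(1-2u)$. Put $d=|y-x|$ and
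$$\vartheta=2\lambda\sqrt{u(1-u)}=\lambda\sqrt{1-d^2/\lambda}.$$
By \eqref{path} and \eqref{vol}, the density with respect to $u$ for $h=0$ is
$$\lambda e^{-\lambda}I_0(\vartheta)\ \text{ if }\sigma'=-\sigma,\qquad
\lambda e^{-\lambda}\Big(\frac{1-u}u\Big)^{\sigma/2}I_1(\vartheta)\ \text{ if }\sigma'=\sigma ,$$
where $I_0,I_1$ are the modified Bessel functions. In the bulk both expressions are at least $e^{-\lambda}$, since $I_0\ge1$ and $I_1(\vartheta)\ge\vartheta/2$.

Let $p^0$ be the density with respect to $y$, obtained by dividing by $2v$. In the bulk $1\le\vartheta\le\lambda$, so $I_0(\vartheta)\ge I_1(\vartheta)\ge ce^\vartheta/v$. The factor $((1-u)/u)^{\pm1/2}$ is at least $1/\sqrt3$ if $d\le v/2$, and at least $1/\lambda\ge1/(4d^2)$ otherwise. Since $1-\sqrt{1-t}\le(t+t^2)/2$ on $[0,1]$,
\begin{equation}\label{p0}
p^0\ge c(1+d)^{-2}\exp\Big\{-\frac{d^2}2-\frac{d^4}{2\lambda}\Big\}.
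\end{equation}

\emph{Step 3: expansion in $h$.} For $\zeta>0$ put $\gamma=\sqrt{\zeta(\zeta+2\lambda)}/v$ and $\mu=\zeta/(v\gamma)$. For $h=0$ the resolvent $(\zeta-\mathcal L)^{-1}$ on the line has kernel
$$\frac{(1+\varsigma\sigma\mu)(1+\varsigma\sigma'\mu)}{4v\mu}\,e^{-\gamma|y-x|},\qquad \varsigma={\rm sgn}(y-x),$$
as is checked by applying $\zeta-\mathcal L$. The perturbation of the generator is bounded, and acts on directions through the matrix $-\lambda h(x)\sigma\sigma'$. The transition law is therefore the sum of its Dyson series, which converges in total variation. Multiplying the kernels, we find that the term of order $j\ge1$ has Laplace transform in time
\begin{equation}\label{dyson}
\frac{(-1)^j}4\int_{\mathbb R^j}h(z_1)\cdots h(z_j)\,\pi_j(\mu)\,e^{-\gamma r}\,dz .
\end{equation}
Here
\begin{gather*}
r=|z_1-x|+|z_2-z_1|+\cdots+|y-z_j|\ \ge d,\\
\pi_j(\mu)=(v\mu)^{j-1}\big({\rm sgn}(z_1-x)+\sigma\mu\big)\big({\rm sgn}(y-z_j)+\sigma'\mu\big).
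\end{gather*}

The function $\pi_j(\mu)e^{(\zeta/v-\gamma)r}$ is analytic in $\zeta$ outside $[-2\lambda,0]$, including at infinity, where it equals $\pi_j(1)e^{-\lambda r/v}$. So $\pi_j(\mu)e^{-\gamma r}$ is the Laplace transform of a mass $\pi_j(1)e^{-\lambda r/v}$ at $t=r/v$, plus a function supported on $t>r/v$. At $t=1$ this function is
$$k_j(r)=\frac1{2\pi{\rm i}}\oint e^{\zeta-\gamma r}\pi_j(\mu)\,d\zeta,\qquad 0\le r<v,$$
the contour surrounding $[-2\lambda,0]$. After integration in $z$, and against a continuous test function of $y$, both parts are continuous in $t$. We may thus invert \eqref{dyson} at $t=1$. The term of order $j$ becomes $S_j+T_j$, where $S_j$ comes from the masses and $T_j$ has density
$$T_j(x,y)=\frac{(-1)^j}4\int_{\{r<v\}}h(z_1)\cdots h(z_j)\,k_j(r)\,dz .$$

\emph{Step 4: the terms $S_j$.} These are carried by broken lines of length $v$. Let a particle start from $(x,\sigma)$ and be assigned a direction at each of the times $0<t_1<\cdots<t_j<1$, the last direction being $\sigma'$. Let $z_i$ be its position at time $t_i$. Then $S_j$ is the image, under the final position, of the measure
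\begin{equation}\label{Sj}
(-1)^j\sigma\sigma'\lambda^je^{-\lambda}\,h(z_1)\cdots h(z_j)\,dt_1\cdots dt_j ,
\end{equation}
summed over the $2^{j-1}$ choices of directions. Constant directions contribute only to $u\in\{0,1\}$. For any other choice, the volume \eqref{vol} compatible with a given $u$ is at most $1/(j-1)!$, by the binomial theorem. By Minkowski's inequality in $x$, the density of $S_j$ with respect to $u\in(0,1)$ satisfies
\begin{equation}\label{Sbound}
\|S_j(\cdot,u)\|_2\le\lambda e^{-\lambda}\|h\|_2\,\frac{(2\lambda\|h\|_\infty)^{j-1}}{(j-1)!}.
\end{equation}
The unperturbed density is at least $e^{-\lambda}$ in the bulk. So $\sum_jS_j$ contributes at most $C\lambda^2e^{-\lambda(1-4\|h\|_\infty)}\|h\|_2^2$.

\emph{Step 5: a bound for $k_j$.} Substitute $\zeta=\lambda(\cosh\xi-1)$, so that $\gamma=v\sinh\xi$ and $\mu=\tanh(\xi/2)$. With $\beta=r/v$ and $\xi=\xi_1+{\rm i}\xi_2$,
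$${\rm Re}(\zeta-\gamma r)=\lambda\{(\cosh\xi_1-\beta\sinh\xi_1)\cos\xi_2-1\}.$$
The only singularities in $\xi$ are at odd multiples of ${\rm i}\pi$. We may therefore integrate along the polygon with vertices
$$1-{\rm i}\pi,\quad 1-{\rm i}\pi/2,\quad\beta-{\rm i}\pi/2,\quad\beta+{\rm i}\pi/2,\quad1+{\rm i}\pi/2,\quad1+{\rm i}\pi .$$
On it $|\mu|+|\sinh\xi|\le C|\xi|$. Put $\psi(\beta)=1-\cosh\beta+\beta\sinh\beta$, and note that
$$\beta^2/2+\beta^4/8\le\psi(\beta)\le1-1/e .$$

On the middle segment ${\rm Re}(\zeta-\gamma r)\le-\lambda\psi(\beta)-c\lambda\xi_2^2$ and $v|\xi|\le r+v|\xi_2|$. This segment contributes at most $C^je^{-\lambda\psi(\beta)}\int(r+|t|)^je^{-ct^2}dt$. On the other segments ${\rm Re}(\zeta-\gamma r)\le-\lambda$, so they contribute at most $C^jv^{j+1}e^{-v^2/e}e^{-\lambda\psi(\beta)}$. Together,
\begin{equation}\label{kj}
|k_j(r)|\le C^j(r^j+j^{j/2})\exp\Big\{-\frac{r^2}2-\frac{r^4}{8\lambda}\Big\}.
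\end{equation}
Differentiation in $r$ brings one more factor $-v\sinh\xi$, so $k_1'$ obeys the bound stated for $k_2$. Combining this with \eqref{p0} and $d\le r\le v$, we get in the bulk
\begin{equation}\label{knorm}
\frac{|k_j(r)|}{\sqrt{p^0}}\le C^j(1+r)(r^j+j^{j/2})e^{-r^2/8}\le C^jj^{j/2}e^{-r^2/10},\qquad
\frac{|k_1'(r)|}{\sqrt{p^0}}\le Ce^{-r^2/10}.
\end{equation}

\emph{Step 6: the terms $T_j$.} For $j=1$, the function $z\mapsto k_1(r)1_{\{r<v\}}$ is smooth except for jumps at $x$, $y$ and $(x+y\pm v)/2$. By \eqref{knorm} its total variation is at most $Ce^{-d^2/20}\sqrt{p^0}$. It depends on $(x,y,z)$ only through differences. Integrating by parts and using Minkowski's inequality in $x$, for fixed $y-x$, we find
$$\|T_1\|_2\le C\|H\|_2\,e^{-d^2/20}\sqrt{p^0}.$$

For $j\ge2$ we use $e^{-r^2/10}\le e^{-d^2/20}e^{5j-r\sqrt j}$ and integrate the variables $z_j,\ldots,z_1$ in turn. Each integration gives a factor at most
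$$\sup_z\int_{\mathbb R}|h(z')|\,e^{-|z-z'|\sqrt j}\,dz'\le\min\big\{C\|h\|_1,\ 2\|h\|_\infty/\sqrt j\,\big\}.$$
Taking the first bound twice and the second $j-2$ times,
$$|T_j|\le C^j\|h\|_1^2\,\|h\|_\infty^{j-2}\,e^{-d^2/20}\sqrt{p^0}.$$
For small $h_0$ the series converges. So $\sum_jT_j$ contributes at most $C(\|H\|_2^2+\|h\|_1^4)$, which completes the proof.
\hfill$\square$\\

\noindent\textbf{Proof of the lower bound in Theorem \ref{main}.} Let
$$b=\min\left\{\Big(\frac{\log n}n\Big)^{\frac1{2s+3}},\Big(\frac{e^\lambda\log n}{\lambda^2n}\Big)^{\frac1{2s+1}}\right\},\qquad J=\lfloor L/(2b)\rfloor .$$
Take a smooth $\varphi$ supported in $(0,1)$ with $\|\varphi'\|_\infty=1$. For $l=1,\ldots,J$ let $h_l$ be the periodic extension of $\kappa b^s\varphi'(x/b-l+1)$. Put $f_0=1-\kappa b^s$ and $f_l=f_0+h_l$. For a small constant $\kappa\le1/10$ these functions belong to $\F$. Their mutual distances are at least $\kappa b^s$.

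Suppose that the directions $\sigma_k$ are observed too. The data then form a Markov chain whose law modulo $L$ is uniform at all times, under every $f$. So the Kullback--Leibler divergence ${\rm KL}_l$ between the laws under $f_l$ and $f_0$ is $n$ times that of one step, and at most $n$ times the $\chi^2$ divergence of one step.

Multiplying lengths by $\sqrt{f_0}$ puts us in the setting of Theorem \ref{chi}, with $\lambda f_0$ in place of $\lambda$ and with relative perturbation $h_l/f_0$. Hence
$${\rm KL}_l\le C\kappa^2n\big(b^{2s+3}+\lambda^2e^{-\lambda(1-5\kappa b^s)}b^{2s+1}\big).$$
If $\lambda b^s\le1$, the factor in front of $b^{2s+1}$ is at most $C\lambda^2e^{-\lambda}$. Otherwise it is at most $\lambda^2e^{-\lambda/2}\le C\lambda^{-2/s}\le Cb^2$. In both cases ${\rm KL}_l\le C\kappa^2\log n\le\frac1{16}\log J$, for small $\kappa$ and $n\ge n_0$.

By Theorem 2.5 of Tsybakov (2009), this bound on the divergences implies that every estimator errs by at least half the separation, under some $f_l$, with probability bounded below by an absolute constant. Thus $R_n(\lambda)\ge c\kappa b^s$.
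\hfill$\square$

\section{The role of the dependence between increments}\label{sec5}
The product of one-step laws used by De Gregorio and Iacus (2006) would be an exact likelihood if the data were $n$ independent copies of $(X_0,X_1)$. Let $R_n^{\rm ind}(\lambda)$ be the minimax risk over $\F$ in that experiment. It can be of larger order than the risk for a single trajectory.

\begin{theorem}\label{pairs}
Let $s\ge1$, and let $\lambda\ge1$ be fixed, with $v$ an odd multiple of $L/2$. There is $c>0$, which may depend on $\lambda$, such that for large $n$
$$R_n^{\rm ind}(\lambda)\ge c\Big(\frac{\log n}n\Big)^{\frac s{2s+3}},\qquad\text{whereas}\qquad R_n(\lambda)\asymp\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}.$$
\end{theorem}
\textbf{Proof.} Only the first claim is new, and constants may now depend on $\lambda$. Take $h=H'$ as in Theorem \ref{chi}, with $h(x+v)=-h(x)$. Average the expansion of Step 3 over $\sigma$ and sum it over $\sigma'$. The unperturbed density with respect to $u$ is now at least $\lambda e^{-\lambda}$ on all of $(0,1)$, so no edge has to be removed.

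By \eqref{Sj}, the density of $S_1$ on $(0,1)$ becomes
$$\tfrac12\lambda e^{-\lambda}\{h(x-vu)+h(x-vu+v)\}=0 .$$
By \eqref{Sbound}, the terms $S_j$ with $j\ge2$ add up to a function of norm at most $C\|h\|_\infty\|h\|_2$. The terms $T_j$ are bounded as in Step 6, since \eqref{kj} holds for all $r<v$. The two atoms are multiplied by $\exp\{\mp v(H(x\pm v)-H(x))\}$. Therefore the $\chi^2$ divergence for one pair is at most
$$C\big(\|H\|_2^2+\|h\|_1^4+\|h\|_\infty^2\|h\|_2^2\big).$$

Repeat the previous proof with $b=(\log n/n)^{1/(2s+3)}$ and with the perturbations $h_l(x)-h_l(x+L/2)$. They change sign under translation by $v$, and the rescaling of lengths preserves $v/L$. We obtain ${\rm KL}_l\le C\kappa^2n(b^{2s+3}+b^{4s+1})$. This is at most $C\kappa^2\log n$ because $s\ge1$, and the conclusion follows as before.
\hfill$\square$\\

The mechanism is simple. A step with one switch may have turned at either of two points, a distance $v$ apart, and the two end positions do not tell which. The previous displacement $W_k$ carries enough information on the hidden direction to separate the two contributions.

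\section{Conclusions}
In a periodic medium, the telegraph process and its diffusion limit lead to estimation problems of different difficulty. At a fixed step the switching rate is recovered at the regression rate, although neither the switches nor the velocities are seen. The advantage persists while the number of switches per step grows, until it reaches about $\frac2{2s+3}\log n$, and it is carried by a fraction of the steps which is exponentially small in $\lambda$.

We have not determined the exact power of $\lambda$ in the intermediate range. Our estimators also assume that $s$ is known, and they were designed to attain the rates rather than to be computed quickly. Rates which depend on the direction, as in models of chemotaxis, and motions in several dimensions are the natural next cases.

\end{document}
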